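# Robust Semidefinite Programming without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite program with the $\ell_1$ loss can recover a low-rank kernel exactly from corrupted side information. Such programs are usually solved through the factorization $Z=XX^\top$. We show that this step can destroy the robustness: with $m$ measurements, an easy two-class problem can have spurious local minima when $X$ has $\Omega(\sqrt m)$ columns. We then modify the objective so that $s$ spare columns set the thresholds of a Huber loss. For arbitrary data, every local minimum of the new objective is worse than any rank-$k$ competitor by at most $O(1/\sqrt s)$ times its squared distance from that competitor. Hence, if the convex problem has a rank-$k$ solution with quadratic growth constant $\mu$, then $k+O(\mu^{-2})$ columns make every local minimum an exact solution, whatever the dimension and the number of measurements. We also give a majorization-minimization algorithm that converges linearly to this solution from any starting point.

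## 1 Introduction

Kernel learning and manifold embedding both look for a positive semidefinite (PSD) matrix that agrees with side information. When some of this information is wrong, [Hu and Yao, 2019] proposed to measure agreement with the $\ell_1$ loss. This gives the robust semidefinite program (SDP)

$$\min_{Z\succeq0}\ \mathcal F(Z)\equiv\sum_{\tau=1}^m\big|\langle Q_\tau,Z\rangle-t_\tau\big|+\langle C,Z\rangle, \tag{1}$$

where $Q_\tau$ and $C$ are symmetric $n\times n$ matrices and $C$ collects the regularizers. Hinge losses, quantile losses and exact penalties for linear SDPs also have this form.

To avoid storing $Z$, one follows [Burer and Monteiro, 2003] and solves

$$\min_{X\in\mathbb R^{n\times r}}\ \mathcal R(X)\equiv\mathcal F(XX^\top). \tag{2}$$

Hu and Yao designed a majorization-minimization (MM) algorithm for (2) whose limit points are critical points. Their kernel learning and embedding experiments use $r\approx\sqrt m$. However, robustness is a property of the minimizer of (1), and a critical point need not share it. How many columns does local optimization need in order to solve (1)?

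Much is known for smooth problems. For linear SDPs with a smooth feasible set and a generic cost, about $\sqrt{2m}$ columns suffice [Boumal *et al.*, 2016]. This order is necessary even when the solution has rank one [Waldspurger and Waters, 2020]. With diagonal constraints, local optima have error $O(1/r)$ [Montanari, 2016; Mei *et al.*, 2017]. A recent extension to other constraints has a bound that depends on the degree of the constraint graph [arXiv:2612.40367]. The closest result to ours is that of [Zhang, 2022]: for a smooth, strongly convex objective with condition number $\kappa$ and a rank-$k$ solution, $O(\kappa^2k)$ columns exclude spurious local minima. The objective in (1) is neither smooth nor strongly convex.

For the $\ell_1$ loss, the global landscape results we know of concern rank one [Fattahi and Sojoudi, 2020; Josz and Lai, 2022]. At higher rank, the landscape and the algorithms are understood near the solution [Li *et al.*, 2020; Charisopoulos *et al.*, 2021; Gong *et al.*, 2026]. Convergence from a small initialization is known under a sign-isometry property of Gaussian measurements [Ma and Fattahi, 2023]. Restarted mirror descent converges globally and linearly on sharp instances, but it works with the full matrix [Ding and Wang, 2023].

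We show that, after a small change of objective, the number of columns depends only on the rank and the conditioning of the solution (Table 1). Our contributions are as follows:

- We prove a landscape inequality for the new objective that holds for arbitrary data (Theorem 1). Under quadratic growth, it makes every local minimum an exact solution of (1). The condition holds for kernel learning and robust PCA with adversarial corruptions.
- We give an MM algorithm with a global linear rate (Theorem 2). The number of convex subproblems is independent of $m$ and logarithmic in $n$.
- We show that a change of objective is needed. Even with an absolute growth constant, (2) can have spurious local minima at $r=\Omega(\sqrt m)$ (Theorem 3).

| | problem | assumption | columns | guarantee |
|---|---|---|---|---|
| [Boumal *et al.*, 2016] | linear SDP | smooth, generic cost | $\sqrt{2m}$ | exact |
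| [Mei *et al.*, 2017] | linear SDP | diagonal constraints | $r$ | error $O(1/r)$ |
| [Zhang, 2022] | smooth loss | strong convexity | $O(\kappa^2k)$ | exact |
| [Charisopoulos *et al.*, 2021] | $\ell_1$ loss | sharpness | $k$ | exact, nearby start |
| [Hu and Yao, 2019] | $\ell_1$ loss | coercivity | any | critical point |
| Theorem 1(a) | $\ell_1$ loss | none | $s$ | error $O(1/\sqrt s)$ |
| Corollary 1, Theorem 2 | $\ell_1$ loss | quadratic growth | $k+O(\mu^{-2})$ | exact, any start |

Table 1: Guarantees for factorized SDPs. The last two rows use the objective (4).

### Notation

We write $\langle A,A'\rangle=\mathrm{tr}(A^\top A')$. The Frobenius, operator, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_1$. Fix symmetric matrices $\bar Q_\tau$ and $B\succ0$ with

$$-\bar Q_\tau\preceq Q_\tau\preceq\bar Q_\tau,\qquad \sum_\tau\bar Q_\tau\preceq B.$$

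One choice for $\bar Q_\tau$ is the matrix absolute value of $Q_\tau$, which Hu and Yao use in their surrogate. Let $\|X\|_B^2=\mathrm{tr}(X^\top BX)$, and define

$$\mathrm{dist}(X,U)=\min_{O\text{ orthogonal}}\|X-UO\|_B,\qquad \mathrm{tail}_k(U)=\min_{\mathrm{rank}\,U'\le k}\|U-U'\|_B .$$

In $\mathrm{dist}$, the matrices are padded with zero columns to a common width. Its value depends only on $XX^\top$ and $UU^\top$.

## 2 Robust SDP with Spare Columns

To move toward a better solution, a factorization must mix a new direction into its existing columns. A gain of order $\theta$ then comes with cross terms of order $\sqrt\theta$. A smooth loss pays only for the squares of these terms, and they can be spread over many columns. A residual at the kink of the $\ell_1$ loss pays for their absolute values, which can block the move. Smoothing the loss by a fixed amount removes the kink, but in general it also loses exact recovery.

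### 2.1 Proposed Formulation

We split $X=[Y,W]$ into $k\le n$ main columns and $s\ge1$ spare columns, and put $\varepsilon=1/\sqrt s$. Each residual is smoothed in proportion to the mass that the spare columns place on its measurement. For real $u$ and $\sigma$, let

$$h(u,\sigma)=\max_{|z|\le1}\Big\{zu+\frac\sigma2(1-z^2)\Big\}=\begin{cases}\dfrac{u^2}{2\sigma}+\dfrac\sigma2,&|u|<\sigma,\\[4pt] |u|,&\text{otherwise.}\end{cases}\tag{3}$$

The proposed objective is

$$\mathcal G(X)=\sum_{\tau=1}^m h\Big(\langle Q_\tau,XX^\top\rangle-t_\tau,\ \varepsilon\langle\bar Q_\tau,WW^\top\rangle\Big)+\langle C,XX^\top\rangle+\frac\varepsilon2\|W\|_B^2. \tag{4}$$

Since $|u|\le h(u,\sigma)\le|u|+\max(\sigma,0)/2$, we have

$$\mathcal R(X)+\tfrac\varepsilon2\|W\|_B^2\ \le\ \mathcal G(X)\ \le\ \mathcal R(X)+\varepsilon\|W\|_B^2. \tag{5}$$

In particular, $\mathcal G$ is the original robust objective when $W=0$.

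We call $X$ *second-order critical* if $\mathcal G(X')\ge\mathcal G(X)-o(\|X'-X\|^2)$ as $X'\to X$. Every local minimum has this property. For twice differentiable functions it is the usual notion.

**Theorem 1.** *Let $X$ be a second-order critical point of $\mathcal G$. For every matrix $U$ with $n$ rows,*

*(a) $\mathcal R(X)\le\mathcal G(X)\le\mathcal R(U)+\dfrac{11}{\sqrt s}\,\|U\|_B^2$;*

*(b) $\mathcal R(X)\le\mathcal G(X)\le\mathcal R(U)+\dfrac{150}{\sqrt s}\,\big(\mathrm{dist}(X,U)+\mathrm{tail}_k(U)\big)^2$.*

If $U$ has rank at most $k$, the error in (b) vanishes quadratically as $X$ approaches $U$. This is what yields exact solutions. We say that (1) has *growth $\mu>0$ at $U\in\mathbb R^{n\times k}$* if

$$\mathcal F(XX^\top)\ge\mathcal F(UU^\top)+\mu\,\mathrm{dist}(X,U)^2\quad\text{for all }X\text{ of any width}. \tag{6}$$

This is a condition on the convex problem alone. See [Ding, 2026] for the relation between such growth and strict complementarity in linear SDPs.

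**Corollary 1.** *Suppose (6) holds and $s\ge(300/\mu)^2$. Then the second-order critical points of $\mathcal G$ are exactly the matrices $[Y,0]$ with $YY^\top=UU^\top$. If the targets $t_\tau$ are further perturbed by a vector of $\ell_1$ norm $\xi$, every second-order critical point satisfies $\mathrm{dist}(X,U)^2\le4\xi/\mu$.*

**Remark 1.** The function (3) is Huber's loss with a concomitant scale [Huber, 1981]. Penalizing only the trailing part of the spectrum appears in [Gao and Sun, 2010], and testing local optimality along random directions comes from [Montanari, 2016; Mei *et al.*, 2017]. The new ingredient is to take the Huber thresholds from the spare columns. The smoothing is then present wherever cross terms arise, and absent at the solution.

### 2.2 Application Examples

**Example 1: Robust kernel learning.** Let $\mathcal T$ be a graph of maximum degree $d$ whose edges carry must-link ($t_{ij}=1$) or cannot-link ($t_{ij}=0$) labels. A kernel with unit diagonal is learned from

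$$\mathcal F(Z)=\sum_{\{i,j\}\in\mathcal T}|Z_{ij}-t_{ij}|+2d\sum_i|Z_{ii}-1|. \tag{7}$$

We take $\bar Q_\tau=\frac12(e_ie_i^\top+e_je_j^\top)$ for a link, $\bar Q_\tau=Q_\tau$ for a diagonal term, and $B=3dI$.

Suppose there are $k$ classes of equal size $n/k\ge2$, with indicator matrix $U$. Consider the graph of links inside each class and the bipartite graph of links between each two classes. Let $g>0$ be a lower bound on the second smallest Laplacian eigenvalue of all these graphs.

**Proposition 1.** *If at most $g^2/(32d)$ links from each point to each class are corrupted, in any way, then (7) has growth $\mu=g^2/(192d^2)$ at $U$.*

For instance, link each pair independently with probability $p\ge ck\log n/n$, where $c$ is a large constant. Chernoff bounds [Tropp, 2012] give $g\ge pn/(2k)$ and $d\le2pn$ with high probability. An attacker who sees the graph may then corrupt $pn/(256k^2)$ of the roughly $pn/k$ links from each point to each class. With $O(k^4)$ columns, every local minimum of (4) still gives the true kernel, for every $n$.

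**Example 2: Robust maximum variance unfolding.** Here $Q_\tau=\bar Q_\tau=(e_i-e_j)(e_i-e_j)^\top$ for the edges of a connected neighborhood graph. We work with centered embeddings and let $B$ be the graph Laplacian. Then $\|U\|_B^2$ is the sum of the squared edge lengths of $U$. By Theorem 1(a), the optimality gap of every local minimum is at most $11/\sqrt s$ times this sum for an optimal embedding. No assumption on the outliers is needed.

**Example 3: Robust PCA.** Let $U\in\mathbb R^{n\times k}$ have unit rows and satisfy $U^\top U\succeq\nu nI$ with $\nu>0$. We observe the correlation matrix $UU^\top$ with some off-diagonal entries corrupted, and use (7) on the complete graph.

**Proposition 2.** *If at most $\nu^2n/32$ entries in each row are corrupted, then (7) has growth $\mu=\nu^2/96$ at $U$.*

Thus $k+O(\nu^{-4})$ columns exclude spurious local minima. Global guarantees for robust PCA are also available from formulations that constrain the number of outliers explicitly [Ge *et al.*, 2017].

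## 3 Optimization Algorithm

Replacing $X$ by $B^{1/2}X$, and each of $C,Q_\tau,\bar Q_\tau$ by $B^{-1/2}(\cdot)B^{-1/2}$, we assume $B=I$ in this section. A single surrogate gives both Theorem 1 and the algorithm.

### 3.1 Constructing the Surrogate

We first bound the cost of a cross term.

**Lemma 1.** *For $\sigma>0$ and all real $u,a,b$,*
$$\tfrac12\big[h(u+a,\sigma+b)+h(u-a,\sigma-b)\big]\le h(u,\sigma)+\frac{(|a|+|b|)^2}{2\sigma}.$$

Fix $X=[Y,W]$ and let $\omega_\tau=\langle\bar Q_\tau,WW^\top\rangle$. For $D\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{n\times s}$, define

$$L(D)=YY^\top+YD^\top+DY^\top,$$

$$\chi(V)=\varepsilon\|V\|^2+\frac2\varepsilon\sum_{\tau:\,\omega_\tau>0}\frac{\big(|\langle V,Q_\tau W\rangle|+\varepsilon|\langle V,\bar Q_\tau W\rangle|\big)^2}{\omega_\tau},$$

$$\mathcal H(D,V)=\mathcal F\big(L(D)+VV^\top\big)+\chi(V).$$

**Proposition 3.** *For $0<\theta<1$, let $X_\pm=[\,Y+\theta D,\ \sqrt{1-\theta}\,W\pm\sqrt\theta\,V\,]$. Then*
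$$\tfrac12\big[\mathcal G(X_+)+\mathcal G(X_-)\big]\le(1-\theta)\,\mathcal G(X)+\theta\,\mathcal H(D,V)+\theta^2\langle I+C,DD^\top\rangle .$$

When $V$ is random, the denominators $\omega_\tau$ cancel.

**Lemma 2.** *Let $T\in\mathbb R^{n\times q}$ and $V=TG$, where $G\in\mathbb R^{q\times s}$ has independent $\mathcal N(0,1/s)$ entries. Then $\mathbb E\,VV^\top=TT^\top$ and*
$$\mathbb E\Big[\chi(V)+\sum_\tau\big|\langle Q_\tau,VV^\top-TT^\top\rangle\big|\Big]\le11\varepsilon\|T\|^2 .$$

With $P=TT^\top$, it follows that

$$\mathbb E\,\mathcal H(D,TG)\le\mathcal F\big(L(D)+P\big)+11\varepsilon\,\mathrm{tr}P. \tag{8}$$

The right side is convex in $(D,P)$. So $s$ spare columns can stand in for a PSD matrix of any rank, at a cost proportional to its trace.

### 3.2 Solving the Surrogate

Assume also that $-B\preceq C\preceq B$, which now reads $\|C\|_{op}\le1$. Given $V_i$, we compute

$$D_i=\arg\min_D\ \mathcal F\big(L(D)+V_iV_i^\top\big)+2\varepsilon\|D\|^2. \tag{9}$$

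This is an $\ell_1$ regression with a ridge term in $nk$ variables, of the same type as the subproblem of [Hu and Yao, 2019]. Its dual solution $z_i\in[-1,1]^m$ gives

$$S_i=C+\sum_\tau z_{i\tau}Q_\tau\in\partial\mathcal F\big(L(D_i)+V_iV_i^\top\big),\qquad S_iY=-2\varepsilon D_i,\qquad\|S_i\|_{op}\le2. \tag{10}$$

For $P$ we use matrix multiplicative weights with Gaussian sketches [Tsuda *et al.*, 2005; Arora and Kale, 2007]. Let

$$M_i=-\varepsilon\sum_{l<i}(S_l+21\varepsilon I),\qquad P_i=\alpha e^{M_i},\qquad T_i=\sqrt\alpha\,\pi(M_i/2),$$

where $\pi$ is a Taylor polynomial of the exponential with relative error at most $\varepsilon/9$ on $[-3\varepsilon N/2,\,3\varepsilon N/2]$. The parameters $\alpha$ and $N$ are given below. None of these matrices is formed, since products with $M_i$ need only the vector $\sum_{l<i}z_l$.

### 3.3 Complete Algorithm

**Algorithm 1** Majorization-minimization with spare columns.

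1. **Input:** any $X\in\mathbb R^{n\times(k+s)}$, a positive bound $\Delta_0\ge\mathcal G(X)-\min_{Z\succeq0}\mathcal F$, and $\delta\in(0,1)$.
2. Set $J=\lceil2\sqrt s\log(2/\delta)\rceil$, $N=\lceil s\log(3n/\delta)\rceil$ and $\alpha=\delta\Delta_0/(4\varepsilon n)$.
3. **Repeat** $J$ times:
   - Rotate $X$ to have orthogonal columns of decreasing length, if this lowers $\mathcal G$. Write $X=[Y,W]$.
   - For $i=1,\dots,N$, draw $V_i=T_iG_i$ as in Lemma 2 and solve (9) for $D_i$ and $S_i$.
   - Replace $X$ by the point with the smallest $\mathcal G$ among $X$ and the $2N$ candidates $[\,Y+\varepsilon D_i,\ \sqrt{1-\varepsilon}\,W\pm\sqrt\varepsilon\,V_i\,]$.
4. **Return** $X$.

**Theorem 2.** *Suppose (6) holds, $-B\preceq C\preceq B$ and $s\ge(300/\mu)^2$. Then, from any starting point,*

*(a) $\mathcal G$ never increases, and the output satisfies $\mathbb E\,\mathcal R(X)-\min_{Z\succeq0}\mathcal F\le\delta\Delta_0$;*

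*(b) the algorithm solves $O\big(s^{3/2}\log(3n/\delta)\log(2/\delta)\big)$ subproblems (9), and each $V_i$ takes $O\big(\sqrt s\log(3n/\delta)\big)$ products of $M_i$ with an $n\times s$ matrix;*

*(c) apart from the data and the solver for (9), it stores $O(n(k+s)+m)$ numbers.*

## 4 Worst-Case Study

### 4.1 The Original Objective

Corollary 1 is false for (2). A few flipped labels can leave the convex solution unchanged and still create a spurious local minimum.

**Theorem 3.** *Let $r\ge3$ and $n=4(r-1)\ell$ for an integer $\ell\ge64$. There is an instance of (7) with two classes, all pairs linked, and fewer than $2r$ flipped labels at each point, such that*

*(a) it has growth $\mu=1/768$ at the class indicator matrix;*

*(b) $\mathcal R$ has a local minimum $X\in\mathbb R^{n\times r}$, strict up to rotation, with $\mathcal R(X)\ge\min_{Z\succeq0}\mathcal F+n^2/9$.*

Here $m=n(n+1)/2$, so $\ell=64$ gives $r=\Omega(\sqrt m)$. On the same instances, (4) has no spurious local minima with an absolute constant number of columns.

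### 4.2 The Rate in Theorem 1

No method that outputs $O(s)$ columns can improve the order $1/\sqrt s$ in Theorem 1(a).

**Proposition 4.** *There is an absolute $c>0$ with the following property. For every $r$, some instance of (1) has an optimal solution $UU^\top$ with $\|U\|_B=1$, and $\mathcal R(X)\ge\mathcal R(U)+c/\sqrt r$ for all $X\in\mathbb R^{n\times r}$.*

## 5 Conclusion

The plain factorization of a robust SDP can have spurious local minima with $\Omega(\sqrt m)$ columns, even when the convex problem is well conditioned. When spare columns supply the smoothing, $k+O(\mu^{-2})$ columns suffice, and an MM algorithm converges linearly to the exact solution from any start. Our constants are large and have not been optimized, and Theorem 2 counts exact solutions of (9). We do not know whether another objective can improve the dependence on $\mu$.

## A Proofs

In Sections A.1–A.5 we take $B=I$. Two facts are used repeatedly. First, $h$ is a maximum of linear functions of $(u,\sigma)$, so it is subadditive and positively homogeneous. Second, $Q_\tau=\bar Q_\tau^{1/2}K_\tau\bar Q_\tau^{1/2}$ for some $K_\tau$ with $\|K_\tau\|_{op}\le1$. Hence, for all $A$ and $A'$,

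$$\max\big\{\|A^\top Q_\tau A'\|^2,\ \|A^\top\bar Q_\tau A'\|^2\big\}\le\langle\bar Q_\tau,AA^\top\rangle\,\langle\bar Q_\tau,A'A'^\top\rangle. \tag{11}$$

In particular, $\omega_\tau=0$ implies $Q_\tau W=\bar Q_\tau W=0$.

### A.1 Lemma 1

Let $\phi(z;u,\sigma)=zu+\frac\sigma2(1-z^2)$, and let $z_0$ maximize it over $[-1,1]$. For every $z\in[-1,1]$, strong concavity gives
$$\phi(z;u,\sigma)\le h(u,\sigma)-\tfrac\sigma2(z-z_0)^2.$$
Also $\phi(z;a,b)\le\phi(z_0;a,b)+|z-z_0|(|a|+|b|)$. Adding and maximizing over $z$,
$$h(u+a,\sigma+b)\le h(u,\sigma)+\phi(z_0;a,b)+\frac{(|a|+|b|)^2}{2\sigma}.$$
The middle term cancels when we average with the same inequality for $(-a,-b)$. ∎

### A.2 Proposition 3

Put $\hat Z=L(D)+VV^\top$. Then
$$X_\pm X_\pm^\top=(1-\theta)XX^\top+\theta\hat Z+\theta^2DD^\top\pm\sqrt{\theta(1-\theta)}\,(WV^\top+VW^\top).$$
Let $u_\tau$ and $\hat u_\tau$ be the $\tau$-th residuals at $XX^\top$ and $\hat Z$. The argument of the $\tau$-th Huber term at $X_\pm$ is
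$$\big[(1-\theta)(u_\tau,\varepsilon\omega_\tau)\pm(a_\tau,b_\tau)\big]+\theta\big(\hat u_\tau,\varepsilon\langle\bar Q_\tau,VV^\top\rangle\big)+\theta^2\big(\langle Q_\tau,DD^\top\rangle,0\big),$$
where $(a_\tau,b_\tau)=2\sqrt{\theta(1-\theta)}\,\big(\langle V,Q_\tau W\rangle,\ \varepsilon\langle V,\bar Q_\tau W\rangle\big)$. By subadditivity we may treat the three summands separately.

If $\omega_\tau>0$, Lemma 1 bounds the contribution of the first summand, averaged over the sign, by
$$(1-\theta)\,h(u_\tau,\varepsilon\omega_\tau)+\frac{2\theta}{\varepsilon\omega_\tau}\big(|\langle V,Q_\tau W\rangle|+\varepsilon|\langle V,\bar Q_\tau W\rangle|\big)^2 .$$
If $\omega_\tau=0$, then $a_\tau=b_\tau=0$ and the last term is absent. The other two summands contribute at most
$$\theta|\hat u_\tau|+\tfrac{\theta\varepsilon}2\langle\bar Q_\tau,VV^\top\rangle+\theta^2\langle\bar Q_\tau,DD^\top\rangle.$$
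The remaining two terms of (4) average to
$$\big\langle C,(1-\theta)XX^\top+\theta\hat Z+\theta^2DD^\top\big\rangle+\tfrac\varepsilon2\big((1-\theta)\|W\|^2+\theta\|V\|^2\big).$$
Summing and using $\sum_\tau\bar Q_\tau\preceq I$ proves the claim. ∎

### A.3 Lemma 2

Since $\mathbb E\,GG^\top=I$, we have $\mathbb E\,VV^\top=TT^\top$. Let $p_\tau=\langle\bar Q_\tau,TT^\top\rangle$, so that $\sum_\tau p_\tau\le\|T\|^2$.

By (11), $\langle V,Q_\tau W\rangle=\langle G,T^\top Q_\tau W\rangle$ has second moment at most $\varepsilon^2p_\tau\omega_\tau$. The same holds with $\bar Q_\tau$. Therefore
$$\mathbb E\,\chi(V)\le\varepsilon\|T\|^2+2\varepsilon(1+\varepsilon)^2\sum_\tau p_\tau\le9\varepsilon\|T\|^2 .$$
Next, $\langle Q_\tau,VV^\top-TT^\top\rangle$ has mean zero and variance $\frac2s\|T^\top Q_\tau T\|^2\le2\varepsilon^2p_\tau^2$. The sum of the absolute values thus has expectation at most $\sqrt2\,\varepsilon\|T\|^2$. ∎

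### A.4 Theorem 1 and Corollary 1

*Step 1: comparison with $U$.* Fix $D$ and $V$. In Proposition 3, $\|X_\pm-X\|^2=O(\theta)$, so criticality gives $\mathcal G(X_\pm)\ge\mathcal G(X)-o(\theta)$. Dividing by $\theta$ and letting $\theta\to0$ yields $\mathcal G(X)\le\mathcal H(D,V)$. This holds for every $V$, so (8) gives
$$\mathcal G(X)\le\mathcal F\big(L(D)+P\big)+11\varepsilon\,\mathrm{tr}P\qquad\text{for all }D\text{ and all }P\succeq0 .$$

Let $\Pi=I-YY^+$ be the projector onto the orthogonal complement of the range of $Y$. Take $P=\Pi UU^\top\Pi$. The matrix $M=UU^\top-YY^\top-P$ satisfies $\Pi M\Pi=0$. Hence $M=YD^\top+DY^\top$ for $D^\top=\frac12Y^+M(I+\Pi)$, which means $L(D)+P=UU^\top$. We obtain
$$\mathcal G(X)\le\mathcal R(U)+11\varepsilon\|\Pi U\|^2. \tag{12}$$
Together with (5), this proves (a).

*Step 2: the main columns dominate the spare ones.* Suppose $k\ge1$. Take unit vectors $p\in\mathbb R^k$ and $q\in\mathbb R^s$, and put $y=Yp$ and $w=Wq$. Multiply $X$ on the right by the rotation through $\pm\arcsin\sqrt\theta$ in the plane of $(p,0)$ and $(0,q)$. This moves $X$ by $O(\sqrt\theta)$, preserves $XX^\top$, and changes $WW^\top$ by
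$$\theta(yy^\top-ww^\top)\pm\sqrt{\theta(1-\theta)}\,(yw^\top+wy^\top).$$

We have $(y^\top\bar Q_\tau w)^2\le(y^\top\bar Q_\tau y)\,\omega_\tau$. By Lemma 1, the signed term raises the $\tau$-th Huber term by at most $2\varepsilon\theta\,y^\top\bar Q_\tau y$ on average. It has no effect if $\omega_\tau=0$. By subadditivity, the unsigned term adds at most $\frac12\varepsilon\theta\,y^\top\bar Q_\tau y$. The average change of $\mathcal G$ is therefore at most
$$\tfrac52\varepsilon\theta\|y\|^2+\tfrac12\varepsilon\theta\big(\|y\|^2-\|w\|^2\big).$$
Criticality forces $\|w\|^2\le6\|y\|^2$. As $p$ and $q$ are arbitrary,
$$\|W\|_{op}\le\sqrt6\,\sigma_k(Y), \tag{13}$$
where $\sigma_k(Y)$ is the smallest singular value of $Y$.

*Step 3: bounding $\|\Pi U\|$.* The following estimate is of the kind used for rank-revealing factorizations [Gu and Eisenstat, 1996]. Let $\Gamma$ be a rank-$k$ orthogonal projector with $\|(I-\Gamma)U\|=\mathrm{tail}_k(U)$. We claim that
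$$\|\Pi W\|\le\sqrt7\,\|(I-\Gamma)X\|.$$
This is clear if $k=0$ or $W=0$. Otherwise $Y$ has rank $k$ by (13). The projectors $\Gamma$ and $I-\Pi$ then have equal rank, so
$$\|\Pi\Gamma\|=\|(I-\Gamma)(I-\Pi)\|\le\|(I-\Gamma)Y\|/\sigma_k(Y).$$
Using (13) again,
$$\|\Pi W\|\le\|\Pi\Gamma\|\,\|W\|_{op}+\|(I-\Gamma)W\|\le\sqrt6\,\|(I-\Gamma)Y\|+\|(I-\Gamma)W\|,$$
and the claim follows by Cauchy–Schwarz.

Now $\|\Pi X\|=\|\Pi W\|$ and $\|(I-\Gamma)X\|\le\mathrm{dist}(X,U)+\mathrm{tail}_k(U)$. Thus
$$\|\Pi U\|\le\|\Pi X\|+\mathrm{dist}(X,U)\le(1+\sqrt7)\big(\mathrm{dist}(X,U)+\mathrm{tail}_k(U)\big).$$
Since $11(1+\sqrt7)^2<150$, (12) gives (b).

*The corollary.* Here $\mathrm{tail}_k(U)=0$ and $150\varepsilon\le\mu/2$. The perturbation changes $\mathcal F$ by at most $\xi$ at every point. Combining (5), (6) and (b),
$$\tfrac\mu2\,\mathrm{dist}(X,U)^2+\tfrac\varepsilon2\|W\|^2\le2\xi .$$
For $\xi=0$ this gives $W=0$ and $YY^\top=UU^\top$. Conversely, such points minimize $\mathcal G$ globally, by (5) and (6). ∎

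### A.5 Theorem 2

Let $\mathcal F^*=\mathcal R(U)$, the minimum of (1). Letting $\|X\|\to\infty$ in (6) shows $\mu\le2$, so $\varepsilon\le1/150$. Hence $\|S_i+21\varepsilon I\|_{op}\le3$ and $\|M_i\|_{op}\le3\varepsilon N$. A polynomial $\pi$ of degree $O(\varepsilon N+\log(1/\varepsilon))$ has the required accuracy, and
$$\|T_iT_i^\top-P_i\|_*\le\tfrac\varepsilon3\,\mathrm{tr}P_i. \tag{14}$$
Parts (b) and (c) follow, since only the best candidate so far is stored. Monotonicity holds by construction.

To prove the rate, condition on the state $X=[Y,W]$ after a rotation step. Let $\Delta=\mathcal G(X)-\mathcal F^*\le\Delta_0$.

*Step 1: distance of the main columns.* The spare block of the rotated matrix has norm $\mathrm{tail}_k(X)$. Whether or not the rotation is accepted, (5) gives
$$\|W\|^2\le2\,\mathrm{tail}_k(X)^2\le2\,\mathrm{dist}(X,U)^2.$$
Hence $\mathrm{dist}(Y,U)\le(1+\sqrt2)\,\mathrm{dist}(X,U)$. Choose $D_*=UO-Y$ attaining $\mathrm{dist}(Y,U)$, and put $P_*=D_*D_*^\top$ and $\rho=\|D_*\|^2$. Then, using (6),
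$$UU^\top=L(D_*)+P_*,\qquad\rho\le\frac{6\Delta}\mu\le\frac\Delta{50\varepsilon},\qquad\frac\rho\alpha\le\frac n\delta. \tag{15}$$

*Step 2: one subproblem.* By (10) and convexity,
$$\mathcal F\big(L(D_i)+V_iV_i^\top\big)\le\mathcal F^*-4\varepsilon\langle D_i,D_i-D_*\rangle+\langle S_i,V_iV_i^\top-P_*\rangle .$$
The middle term is at most $2\varepsilon(\rho-\|D_i\|^2)$. Moreover, (14) gives
$$\langle S_i,V_iV_i^\top-P_i\rangle\le\tfrac{2\varepsilon}3\mathrm{tr}P_i+\langle C,V_iV_i^\top-T_iT_i^\top\rangle+\sum_\tau\big|\langle Q_\tau,V_iV_i^\top-T_iT_i^\top\rangle\big| .$$
The right side does not involve $S_i$, and $T_i$ is independent of $G_i$. So Lemma 2 applies. With $H_i=\mathcal H(D_i,V_i)+2\varepsilon\|D_i\|^2$, we get
$$\mathbb E H_i\le\mathcal F^*+2\varepsilon\rho+\mathbb E\big[\langle S_i,P_i-P_*\rangle+12\varepsilon\,\mathrm{tr}P_i\big]. \tag{16}$$

*Step 3: averaging.* The Golden–Thompson inequality $\mathrm{tr}\,e^{A+A'}\le\mathrm{tr}(e^Ae^{A'})$ and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
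$$\mathrm{tr}P_{i+1}\le\mathrm{tr}P_i-\varepsilon\big(\langle S_i,P_i\rangle+12\varepsilon\,\mathrm{tr}P_i\big).$$
If $x$ is the largest eigenvalue of $M_{N+1}$, then
$$\langle M_{N+1},P_*\rangle\le\rho x\le\alpha e^x+\rho\log(\rho/\alpha)\le\mathrm{tr}P_{N+1}+\rho\log(n/\delta).$$
Sum the first inequality over $i$, add the second, and divide by $\varepsilon N$:
$$\frac1N\sum_{i=1}^N\big[\langle S_i,P_i-P_*\rangle+12\varepsilon\,\mathrm{tr}P_i\big]\le21\varepsilon\rho+\frac{\alpha n+\rho\log(n/\delta)}{\varepsilon N}\le22\varepsilon\rho+\frac{\delta\Delta_0}4 .$$
By (15) and (16), the average of $\mathbb EH_i$ is at most $\mathcal F^*+\Delta/2+\delta\Delta_0/4$.

*Step 4: contraction.* By Proposition 3 with $\theta=\varepsilon$, the next gap satisfies $\Delta'\le(1-\varepsilon)\Delta+\varepsilon(H_i-\mathcal F^*)$ for every $i$. Therefore
$$\mathbb E\Delta'\le(1-\varepsilon/2)\,\Delta+\varepsilon\delta\Delta_0/4 .$$
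After $J$ rounds the expected gap is at most $e^{-\varepsilon J/2}\Delta_0+\delta\Delta_0/2\le\delta\Delta_0$. Since $\mathcal R\le\mathcal G$, this proves (a). ∎

### A.6 Propositions 1 and 2

Let $\mathrm{dist}_F$ be the distance defined with $B=I$, so that $\mathrm{dist}^2=3d\,\mathrm{dist}_F^2$. We write $x_i$ and $u_i$ for the rows of $X$ and $U$, and assume that $X$ has at least $k$ columns.

*Reduction to unit rows.* Let $\hat X$ have rows $x_i/\|x_i\|$, with an arbitrary unit vector in place of a zero row. Put $\eta_i=\big|\|x_i\|^2-1\big|$. Then $\big|\|x_i\|\|x_j\|-1\big|\le\eta_i+\eta_j$ and $(\|x_i\|-1)^2\le\eta_i$, so
$$\mathcal R(X)\ge\mathcal R(\hat X)+d\sum_i\eta_i\ge\mathcal R(\hat X)+d\,\|X-\hat X\|^2 .$$
Consequently, if $\mathcal R(X)-\mathcal R(U)\ge c\,\mathrm{dist}_F(X,U)^2$ for all $X$ with unit rows and some $c\le d$, then (6) holds with $\mu=c/(6d)$. For unit rows and $H=XX^\top-UU^\top$, the triangle inequality gives
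$$\mathcal R(X)-\mathcal R(U)\ge\sum_{\text{all links}}|H_{ij}|-2\sum_{\text{corrupted links}}|H_{ij}|. \tag{17}$$

*Proposition 1.* Let $m_a$ be the mean row of class $a$. Put $y_i=x_i-m_a$ for $i$ in class $a$, and $\mathsf V=\sum_i\|y_i\|^2$.

Inside a class, $|H_{ij}|=\frac12\|y_i-y_j\|^2\le\|y_i\|^2+\|y_j\|^2$. By the definition of $g$, the sum of $|H_{ij}|$ over these links is at least $g\mathsf V/2$.

For classes $a<b$, define $\varphi_i=\langle x_i,m_b\rangle$ on class $a$ and $\varphi_j=-\langle m_a,y_j\rangle$ on class $b$. A link between them has $H_{ij}=\varphi_i-\varphi_j+\langle y_i,y_j\rangle$. Let $\mathsf A_{ab}$ be the sum of the absolute deviations of $\varphi$ from its median over both classes, and let $\mathsf A=\sum_{a<b}\mathsf A_{ab}$.

In each graph used to define $g$, a set $\mathcal S$ containing at most half of the vertices has at least $g|\mathcal S|/2$ outgoing edges. Applied to single vertices, this gives $d\ge kg/2$. Integrated over the level sets of $\varphi$, it gives $\sum|\varphi_i-\varphi_j|\ge g\mathsf A_{ab}/2$, where the sum runs over links between $a$ and $b$. Thus the sum of $|H_{ij}|$ over all links between classes is at least $g\mathsf A/2-d\,\mathsf V/2$.

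With $\beta=g^2/(32d)$, the sum over corrupted links is at most $\beta\mathsf A+k\beta\mathsf V$, and $k\beta\le g/16$. In the first sum of (17), we keep only the fraction $g/(4d)\le1$ of each between-class term. This gives
$$\mathcal R(X)-\mathcal R(U)\ge\frac g2\mathsf V+\frac g{4d}\Big(\frac g2\mathsf A-\frac d2\mathsf V\Big)-\frac{g^2}{16d}\mathsf A-\frac g8\mathsf V\ge\frac{g^2}{16d}(\mathsf V+\mathsf A).$$

It remains to bound the distance. Let $M$ have rows $m_a$. The entries of $MM^\top-I$ lie in $[-1,1]$. We have $\frac nk\sum_a(1-\|m_a\|^2)=\mathsf V$, and for $a<b$,
$$\frac nk\,|\langle m_a,m_b\rangle|=\Big|\sum_{i\in a}\varphi_i-\sum_{j\in b}\varphi_j\Big|\le\mathsf A_{ab}.$$
The polar decomposition of $M$ therefore gives
$$\mathrm{dist}_F(X,U)^2\le\mathsf V+\tfrac nk\big\|(MM^\top)^{1/2}-I\big\|^2\le\mathsf V+\tfrac nk\|MM^\top-I\|^2\le2(\mathsf V+\mathsf A).$$
So we may take $c=g^2/(32d)\le d$. ∎

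*Proposition 2.* Rotate $X=[X_1,X_2]$ so that $X_1^\top U=A\succeq0$ and $X_2^\top U=0$. Let $\Sigma=U^\top U$ and $E=X_1-U$, and let $\zeta_i$ be the norm of row $i$ of $E$. Since the rows of $X$ and $U$ are unit vectors,
$$\|x_i-(u_i,0)\|^2=-2\langle E_i,u_i\rangle\le2\zeta_i,\qquad|H_{ij}|\le\zeta_i+\zeta_j+2\sqrt{\zeta_i\zeta_j}\le2(\zeta_i+\zeta_j).$$

We have $HU=E\Sigma+X_1(A-\Sigma)$ and $U^\top HU=A^2-\Sigma^2$. If $v$ is a unit eigenvector of $A-\Sigma$ with eigenvalue $\lambda$, then $v^\top(A^2-\Sigma^2)v=\lambda\,v^\top(A+\Sigma)v$. Hence $\|A-\Sigma\|_{op}\le\|H\|_1/(\nu n)$. Summing row norms in the identity for $HU$, and using $\nu\le1$,
$$\nu n\sum_i\zeta_i\le\|H\|_1+n\|A-\Sigma\|_{op}\le\frac2\nu\|H\|_1 .$$
Thus $\sum_{i<j}|H_{ij}|\ge\frac{\nu^2n}4\sum_i\zeta_i$. The subtracted term in (17) is at most $\frac{\nu^2n}8\sum_i\zeta_i$. As $\mathrm{dist}_F(X,U)^2\le2\sum_i\zeta_i$, we may take $c=\nu^2n/16$, with $d=n-1$. ∎

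### A.7 Theorem 3

Index the first class by pairs $(a,p)$ with $1\le a\le r-1$ and $p\in\mathbb Z_{2\ell}$. For all $a<b$ and all $p$, flip to $0$ the labels of the links from $(a,p)$ to $(b,p)$ and to $(b,p+1)$. For fixed $a<b$, these links form a single cycle.

Each point has at most $2(r-2)\le n/128$ flipped labels. Since $g=n/2$ and $d=n-1$, Proposition 1 gives (a).

Define $X$ by $x_{(a,p)}=(-1)^pe_a$ on the first class and $x_j=e_r$ on the second. The rows of the first class sum to zero. All flipped links, all links meeting the second class and all diagonal terms have zero residual. With $F=n(r-2)/2$ flipped links in total, $\mathcal R(X)=n^2/8-F$ and $\min_{Z\succeq0}\mathcal F=F$. The gap is at least $n^2/8-n^2/256\ge n^2/9$.

It remains to prove local minimality. For any $X'$, put $H=X'X'^\top-XX^\top$. Inside the first class, use $|z-1|\ge1-z$ on unflipped links and $|z|=-z+2\max(z,0)$ on flipped links. Both are equalities at $X$. We obtain
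$$\mathcal R(X')-\mathcal R(X)\ge\Psi(H)-\frac12\Big\|\sum_{i\in\text{class }1}x_i'\Big\|^2, \tag{18}$$
where
$$\Psi(H)=2\sum_{\text{flipped}}\max(H_{ij},0)+\sum_{\text{between classes}}|H_{ij}|+\sum_i|H_{ii}| .$$

We claim that $\Psi(XD^\top+DX^\top)=0$ forces $D=X\Omega$ with $\Omega$ skew-symmetric.

- The diagonal terms give $D_{(a,p),a}=0$, and $D_{j,r}=0$ on the second class.
- The links between classes give $(-1)^pD_{(a,p),r}=-D_{j,a}$ for all $p$ and $j$. Call this common value $\Omega_{ar}$.
- A flipped link from $(a,p)$ to $(b,p')$ gives $(-1)^{p'}D_{(a,p),b}+(-1)^pD_{(b,p'),a}\le0$. These quantities sum to zero around the cycle, because the two neighbors of each point have opposite signs. So they all vanish. As the cycle is connected, $(-1)^pD_{(a,p),b}=-(-1)^{p'}D_{(b,p'),a}$ is a constant $\Omega_{ab}$.

Extending $\Omega$ skew-symmetrically proves the claim.

After an optimal rotation, any $X'$ near $X$ equals $X+D$ with $D$ small and $X^\top D$ symmetric. If such a $D$ equals $X\Omega$, then $\|D\|^2=\langle\Omega,X^\top D\rangle=0$. By compactness and homogeneity, there is $c>0$ with $\Psi(XD^\top+DX^\top)\ge c\|D\|$ whenever $X^\top D$ is symmetric. Since $\Psi$ is Lipschitz and the rows of the first class sum to zero, (18) gives
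$$\mathcal R(X')-\mathcal R(X)\ge c\|D\|-O(\|D\|^2).$$
This proves (b). ∎

### A.8 Proposition 4

Take $n=2r$, $C=0$, $B=I$ and $UU^\top=I/n$. Let $Q_\tau=\bar Q_\tau=a_\tau a_\tau^\top/(2m)$ for independent standard Gaussian vectors $a_\tau$, and let $t_\tau=\langle Q_\tau,I/n\rangle$.

For symmetric $H$, we have $\mathbb E(a^\top Ha)^2\ge2\|H\|^2$. The $L^1$ and $L^2$ norms of a Gaussian quadratic form agree up to an absolute factor, so $\mathbb E|a^\top Ha|\ge c_0\|H\|$ for an absolute $c_0>0$. By the uniform law of large numbers on the unit sphere of such $H$, for large $m$ there is a realization with $\sum_\tau Q_\tau\preceq I$ and
$$\mathcal F(Z)\ge\tfrac{c_0}4\|Z-I/n\|\quad\text{for all symmetric }Z.$$
If $\mathrm{rank}\,Z\le r$, then $\|Z-I/n\|\ge\sqrt{n-r}/n=1/(2\sqrt r)$. Since $\mathcal R(U)=0$, the claim holds with $c=c_0/8$. ∎
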